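# Beyond Components: Sharp Bounds on the Speedup of Partitioned Search in Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MAP inference in Markov Logic Networks is commonly performed by running WalkSAT on a ground Markov Random Field (MRF). Niu, Ré, Doan, and Shavlik showed that treating the connected components of the MRF separately can save exponentially many steps. Their bound is $2^{hr/(2+r)}$ for $h$ components whose break-to-repair ratio is $r$. We strengthen this theorem in three ways. (1) We find the optimal bound in the same parameters. It grows as $2(1+r)^{h-1}$, which multiplies the exponent by more than $2.88$. (2) We remove the need for components. On any MRF of bounded degree, if every optimum can be spoiled locally in $m$ separate places, then WalkSAT needs $e^{\Omega(m)}$ steps even to come close to an optimum. The bound does not depend on the size of the MRF, its weights, or its number of optima, and it yields exponential speedups from partitioning connected MRFs. (3) For components of bounded size, we determine the expected search time up to a near-linear factor, which gives a necessary and sufficient condition for a superpolynomial speedup.

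## 1. INTRODUCTION

A Markov Logic Network (MLN) [14] describes a probability distribution by weighted first-order rules. To find a most likely world, an inference engine grounds the rules into weighted clauses and then searches for a truth assignment of low cost, usually with WalkSAT [8]. Soft rules tend to conflict, so even the best assignment violates many clauses. WalkSAT keeps trying to repair those clauses, and in doing so it damages parts of the solution that were already right.

Niu et al. [11] quantified this effect in their work on the Tuffy system. When the MRF has many connected components, the search can remember the best state of each component separately. Their main theorem says that this saves at least $2^{hr/(2+r)}$ steps, where $h$ counts components and $r$ compares how fast a component is broken with how fast it is repaired.

That theorem leaves three questions open. The first is the true size of the gap. We determine the best possible bound in terms of $h$ and $r$, including its lower-order terms. For the information extraction benchmark of [11], the earlier formula gives about $2^{239}$ and ours gives $2^{700}$.

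The second question is whether components are needed. A few light clauses can make an MRF connected, and the theorem then says nothing. Niu et al. argue informally that weakly connected MRFs should behave similarly. Our main result is an exponential lower bound that makes no assumption about connectivity. Like theirs, its hypothesis concerns only optimal states and states a few flips away. The difficulty is that an MRF may have far more than $e^{m}$ optima, each vulnerable in different places, so a union bound over optima fails. We show that every route to an optimum must flip a large set of atoms anchored at locations determined by the current state. There are few enough such sets to count.

The third question is what happens when $r=0$. We show that the speedup can still be exponential, and for components of bounded size we compute its exact exponential rate.

*Related Work.* The closest result is Theorem 3.1 of [11], and we know of no later improvement of it. Our first bound refines its idea of tracking the number of non-optimal components.

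Most rigorous work on WalkSAT concerns satisfiable formulas. It includes the quadratic upper bound for 2-SAT [13], exponential lower bounds for random $k$-SAT [2], and the recent hard 3-CNF families of Gao, He, and Jiang [4]. In those settings an optimum is absorbing, so the effect we study is absent. Liu and de Melo [10] note, in an analysis of random MaxSAT, that clauses violated by an optimum push the search away from it. Appendix D credits the techniques we use.

*Contributions, Validation, and Outline.* Our results are organized as follows.

- In Section 3.1, we give the optimal form of the bound of Niu et al. and an MRF that attains it.
- In Section 3.2, we prove the lower bound for MRFs that need not decompose. It covers a broad class of noisy search procedures.
- In Section 3.3, we determine the exponential rate for every MRF with small components.
- In Section 3.4, we prove that partitioning gives exponential speedups on two classes of connected MRFs.

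Section 4 compares the bounds on concrete instances. The proofs are in the appendix.

## 2. PRELIMINARIES

We fix notation for MRFs and local search, and then state the earlier bound.

### 2.1 MRFs and Cost

An MRF $G$ has $n$ Boolean *atoms* and a finite multiset of nonempty clauses with finite nonzero weights. A *state* is a truth assignment. A clause of positive weight is *violated* when it is false, and a clause of negative weight is violated when it is true. The *cost* of a state is the sum of the absolute weights of its violated clauses. We write $\mathrm{OPT}$ for the least cost, $O$ for the set of optimal states, and $\mathrm{dist}$ for Hamming distance.

Each clause has at most $k$ atoms, and each atom occurs in at least one and at most $d$ clauses. The *atom graph* joins two atoms when they share a clause. For a set $U$ of atoms, $\Gamma(U)$ consists of $U$ and its neighbors. Let $D=\max_u|\Gamma(\{u\})|$, so that $D\le dk$.

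### 2.2 Search

A step of *WalkSAT with noise* $p\in(0,1]$ selects a violated clause uniformly. With probability $p$ it flips a uniformly chosen atom of that clause. Otherwise it flips an atom of the clause that gives the lowest cost, breaking ties uniformly. Algorithm 1 of [11] uses $p=1/2$. We consider a single run, which stops only if no clause is violated.

A flip is *legal* if its atom occurs in a currently violated clause. For $\eta\in(0,1]$, a search is *$\eta$-noisy* if each step flips atom $u$ with probability proportional to a number $\lambda_u\in[0,1]$, where $\lambda_u\ge\eta$ whenever the flip is legal. The numbers $\lambda_u$ may depend on the whole history.

WalkSAT is $\eta$-noisy with $\eta=p/(dk)$, as one sees by taking

$$\lambda_u=\frac1d\sum_{\text{violated } c\,\ni\, u}\Pr[u\text{ is flipped}\mid c\text{ is selected}].$$

The same holds if its greedy rule is replaced by any other rule for choosing an atom of the selected clause.

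### 2.3 The Bound of Niu et al.

Let $G$ have components $G_1,\dots,G_N$, with sets of optimal states $O_1,\dots,O_N$. Let $T$ be the number of steps until the search first visits $O$. *Component-aware WalkSAT* follows the same trajectory but stores the best state seen in each component. It therefore succeeds at the first step $T_{\rm ca}\le T$ by which every component has been optimal at least once.

Let $v_i(x)$ count the violated clauses in state $x$ of $G_i$, and let $P_i$ be the transition matrix of WalkSAT on $G_i$. For a set $H$ of components, define

$$b=\min_{i\in H}\min_{x\in O_i}v_i(x)\sum_{y\notin O_i}P_i(x,y),\qquad a=\max_{i\in H}\max_{x\notin O_i}v_i(x)\sum_{y\in O_i}P_i(x,y),$$

and put $r(H)=b/a$. Theorem 3.1 of [11] states that if $h=|H|\ge2$ and $r=r(H)>0$, then $\mathbf E[T-T_{\rm ca}]\ge2^{hr/(2+r)}$.

*Problem Description.* We want the best bound under this hypothesis, a bound that survives when $G$ is connected, and matching upper bounds.

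## 3. BOUNDS ON SEARCH TIME

We first sharpen the bound for components (Section 3.1) and then dispense with components (Section 3.2). We apply the resulting tools to small components (Section 3.3) and to the partitioning of connected MRFs (Section 3.4).

### 3.1 The Optimal Bound for Components

The following instance turns out to be extremal.

**Example 1** Take $h$ components, each with a single atom $X$. Each has $a$ unit clauses $X$ and $b$ unit clauses $\neg X$, with positive weights that make $X=\mathit{True}$ the unique optimum. Then $r=b/a$. Start the search with exactly one false atom.

THEOREM 3.1. *Let $h=|H|\ge2$ and $r=r(H)>0$. From any state in which some component of $H$ is non-optimal,*

$$\mathbf E[T]\ge2(1+r)^{h-1}-1,\qquad \mathbf E[T-T_{\rm ca}]\ge2(1+r)^{h-1}-2-\frac{3r(h-1)}{2+r}.$$

*For every $h\ge2$ and every rational $r>0$, Example 1 attains both bounds with equality.*

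Appendix B.1 contains the proof. For a random start, the bounds are multiplied by the probability that some component of $H$ starts non-optimal. Since $\ln(1+r)\ge2r/(2+r)$, the coefficient of $h$ in the exponent improves by a factor of at least $2/\ln2>2.88$ for every $r$.

The second inequality accounts for the time used by the component-aware search, which the argument in [11] does not subtract. This matters for very small instances. In Example 1 with $h=2$ and $a=b=1$, the gap is $1$, which is below $2^{2/3}$.

### 3.2 A Lower Bound Without Components

The condition $r(H)>0$ implies that every optimal state can be spoiled by one legal flip in each of $h$ places. This property makes sense in a connected MRF too.

An *$\ell$-escape* at a state $z$ consists of a set $U$ of at most $\ell$ atoms and a sequence of at most $\ell$ successively legal flips of atoms in $U$. The sequence may be empty. It must end in a state whose cost can be strictly lowered by changing only atoms of $U$. The largest such decrease is the *margin* of the escape. For instance, any sequence of at most $\ell$ legal flips from an optimal state to a non-optimal state is an $\ell$-escape.

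Escapes are *separated* if their sets $\Gamma(U)$ are pairwise disjoint. Define

$$m_\ell(G)=\min_{y\in O}\ (\text{largest number of separated $\ell$-escapes at }y).$$

Different optima may have their escapes in different places. If $r(H)>0$, then $m_1(G)\ge|H|$.

**Example 2** Ground the rule "linked entities have different labels" on a simple graph of bounded degree and minimum degree at least 3. Each edge $\{u,v\}$ gives two clauses of weight 1, namely $u\vee v$ and $\neg u\vee\neg v$. The cost is the number of monochromatic edges.

In any state, a monochromatic edge gives a 2-escape with $U=\{u,v\}$ and margin at least 1. This is immediate if flipping $u$ or flipping $v$ changes the cost. Otherwise exactly half of the edges at $v$ are monochromatic, and hence at least two are. After $u$ is flipped, flipping $v$ is still legal and raises the cost by 2. Selecting edges greedily, we find $\Omega(\mathrm{OPT})$ separated 2-escapes at every state, even if the graph is an expander.

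THEOREM 3.2. *Let $G$ be any MRF with $m=m_\ell(G)\ge1$, and put*

$$L=\frac m8\left(\frac{\eta}{103\,D\ell}\right)^{\ell}.$$

*Every $\eta$-noisy search satisfies the following for every integer $t\ge0$.*

*(a) From a uniformly random state, the probability of coming within Hamming distance $L$ of any optimal state in the first $t$ steps is at most $(2+100Dt/\eta)\,e^{-L}$.*

*(b) From any non-optimal state, $\Pr[T\le t]\le\frac14+(1+100Dt/\eta)\,e^{-L}$.*

We prove this in Appendix B.2 by examining a short interval of time. If the search begins the interval near an optimum, it inherits most of that optimum's escapes and takes many of them. If it begins far from all optima, it would have to flip nearly all of a large anchored set of atoms, and the interval is too short for that.

For fixed $p,d,k,\ell$, WalkSAT thus needs $e^{\Omega(m)}$ steps. By part (a) and a union bound, independent random restarts do not change this. Some dependence on the degree is unavoidable: Example 1 with $b=1$ has $m_1=h$ and $\mathbf E[T]<2e^{h/a}$.

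When there are no ties at the optimum, the hypothesis takes a simple form.

COROLLARY 3.3. *Suppose that no legal flip at an optimal state preserves the cost, as is the case when the optimum is unique. If every optimal state violates at least $V$ clauses, then $m_1(G)\ge V/(dD^2)$. For fixed $p,d,k$, WalkSAT from a uniformly random state therefore needs $e^{\Omega(V)}$ steps with probability $1-e^{-\Omega(V)}$.*

On such MRFs, WalkSAT can run in polynomial time only if some most likely world violates just $O(\log n)$ clauses.

### 3.3 The Exact Rate for Small Components

The ratio $r$ sees only single flips, so it can miss the slowdown altogether.

**Example 3** Let each component have atoms $X,Y$ and weighted clauses $(X,1)$, $(\neg X\vee Y,1)$, $(\neg Y,2)$. The optimal states are $00$ and $10$. The only legal flip at $00$ leads to $10$, so $r(H)=0$ for every $H$. However, a second flip can lead to the non-optimal state $11$.

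To capture the true rate, consider the continuous-time chain on $G_i$ with transition rates $v_i(x)P_i(x,y)$. Let $\pi_i$ be the stationary probability of $O_i$. The chain may be reducible, but we show that $\pi_i$ is positive and is the same for every stationary distribution. It can be computed from a linear system on $G_i$ alone.

THEOREM 3.4. *Fix $p$ and $s$. There are constants $c,C>0$ with the following property. If $G$ has $N\ge2$ components, each with at most $s$ atoms and $s$ clauses, then from every non-optimal state WalkSAT satisfies*

$$c\prod_{i=1}^N\frac1{\pi_i}\ \le\ \mathbf E[T]\ \le\ CN\log N\prod_{i=1}^N\frac1{\pi_i},\qquad \mathbf E[T_{\rm ca}]\le CN\log N.$$

*In particular, $\mathbf E[T]$ is polynomial in $N$ if and only if $O(\log N)$ components have $\pi_i<1$.*

The proof (Appendix B.3) also shows that at most $m=m_{2^s}(G)$ components have $\pi_i<1$. Hence $\mathbf E[T]\le e^{O(m)}\cdot CN\log N$, and the exponent in Theorem 3.2 has the right order on every MRF with small components.

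### 3.4 Partitioning Connected MRFs

We now turn the lower bound into a speedup for MRFs that may have a single component. Partition the atoms into *blocks*. A clause is *internal* to a block that contains all its atoms, and it is *cut* if there is no such block. *Block-aware WalkSAT* runs WalkSAT on $G$ and stores, for each block, the state seen so far that has the lowest cost on the block's internal clauses. It outputs the combination of the stored states. When the blocks are the components, this is component-aware WalkSAT.

THEOREM 3.5. *Treat $p,d,k,s,\ell,\kappa,\gamma$ as positive constants, and consider either of the following settings.*

*(a) The blocks have at most $s$ atoms. Each block has positive minimum internal cost, attained at a unique state. Every other state of the block exceeds this cost by more than the total absolute weight of the cut clauses that meet the block. The target cost is $\mathrm{OPT}$.*

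*(b) The atom graph is planar, all weights have absolute value at most 1, and every state has at least $\kappa n$ separated $\ell$-escapes of margin at least $\gamma$. The target cost is $\mathrm{OPT}+\varepsilon n$ for a suitable constant $\varepsilon>0$, and the blocks are obtained from planar separators.*

*Then block-aware WalkSAT reaches the target in $O(n\log n)$ expected steps. WalkSAT from a uniformly random state needs $e^{\Omega(n)}$ steps to reach it, with probability $1-e^{-\Omega(n)}$.*

Appendix B.4 gives the proof. In (a), the cut clauses may connect the blocks in any pattern of bounded degree. In (b), no clause has to be light. For instance, (b) covers Example 2 on any planar triangulation of bounded degree. Each of its $2n-4$ faces has a monochromatic edge, so $\mathrm{OPT}\ge n-2$.

## 4. COMPARISON OF THE BOUNDS

Table 1 gives the base of the exponential growth of $\mathbf E[T]$ for $N$ identical components and $p=1/2$. The entries are calculated in Appendix C; we ran no experiments.

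| Component | $r$ | Bound of [11] | Theorem 3.1 | True base (Theorem 3.4) |
|---|---|---|---|---|
| Example 1 with $a=b=1$ | $1$ | $1.26$ | $2$ | $2$ |
| $(X,1),(Y,1),(X\vee Y,-1)$, from [11] | $4/7$ | $1.17$ | $11/7\approx1.57$ | $23/14\approx1.64$ |
| Example 3 | $0$ | none | none | $8/7\approx1.14$ |

**Table 1: Growth of the expected search time per component**

For their information extraction dataset, Niu et al. report a set $H$ with $h=1196$ and $r=0.5$. Their formula evaluates to $2^{239.2}$, which they quote as at least $2^{200}$. With the same parameters, Theorem 3.1 gives a gap of at least $2\cdot1.5^{1195}-719>2^{700}$. No bound that uses only $h$ and $r$ can give more.

## 5. CONCLUSION

We have given the optimal form of the partitioning bound of Niu et al. and the exact exponential rate for small components. We have also shown that the slowness of WalkSAT does not depend on the MRF being disconnected. At bounded degree, it is enough that every optimum can be spoiled in many places. The constant in Theorem 3.2 is small and decreases with the degree, and we have not determined its best dependence on $D$ and $\ell$.

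# APPENDIX

## A. MATERIAL FOR PRELIMINARIES

### A.1 Locality and Reachability

Let $x\oplus U$ denote $x$ with the atoms of $U$ flipped, and put $\Delta_U(x)=\mathrm{cost}(x\oplus U)-\mathrm{cost}(x)$. This quantity depends only on the values of $x$ on $\Gamma(U)$. The same is true of the validity and margin of an escape with atom set $U$. If no clause meets two of the sets $U_1,\dots,U_j$, then $\Delta_{U_1\cup\dots\cup U_j}(x)=\sum_i\Delta_{U_i}(x)$.

LEMMA A.1. *From any state of an MRF with $n$ atoms, some sequence of at most $n$ legal flips reaches an optimal state.*

PROOF. Fix an optimal state $y$. A non-optimal state $x$ violates some clause that $y$ does not violate. That clause contains an atom on which $x$ and $y$ differ. Flipping this atom is legal and reduces the distance to $y$. Repeat until the state is optimal. □

In particular, $T$ and $T_{\rm ca}$ have finite expectations for WalkSAT.

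### A.2 Continuous Time

Give each atom an independent Poisson clock of rate 1, and give each ring an independent uniform mark in $[0,1]$. When the clock of $u$ rings, flip $u$ if the mark is at most the current value of $\lambda_u$. The resulting sequence of flips has the law of the $\eta$-noisy search. We write $X(\tau)$ for the state at time $\tau$. This process obeys two rules:

- **(R1)** An atom changes only when its clock rings.
- **(R2)** A ring with mark at most $\eta$ flips its atom whenever the flip is legal.

The total flip rate is at most $n$, and it is at least $\eta$ while some clause is violated. The expected number of steps up to a stopping time equals the expected integral of the total rate up to that time.

For WalkSAT we also use *clause time*, in which all rates are multiplied by $d$. Each violated clause is then selected at rate 1. The choice of atom within a clause depends only on the state of its component. In clause time, the components are therefore independent Markov chains with rates $v_i(x)P_i(x,y)$.

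LEMMA A.2. *Suppose the blocks have at most $s$ atoms, and $n\ge2$. From any state, an $\eta$-noisy search takes $O(n\log n)$ expected steps until every block has attained its minimum internal cost at least once. The constant depends only on $s$ and $\eta$.*

PROOF. Apply Lemma A.1 to the internal clauses of a block. It gives a sequence of at most $s$ flips that reaches the minimum, and these flips are legal whatever happens outside the block. In a unit interval, the clocks of the block ring in exactly this sequence, with all marks at most $\eta$, with probability at least $\theta=e^{-s}\eta^s/s!$. This holds conditionally on any past.

Hence the probability that some block has not attained its minimum by integer time $j$ is at most $n(1-\theta)^j$. The expected time until all have done so is $O(\log n)$, and the total rate is at most $n$. □

## B. MATERIAL FOR THE BOUNDS

### B.1 Theorem 3.1

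PROOF OF THEOREM 3.1. We compare WalkSAT with a *reference system* of $h$ independent two-state chains. Each moves from optimal to non-optimal at rate $b$ and back at rate $a$.

*The reference system.* When $j\ge1$ chains are non-optimal, the next jump lowers $j$ with probability $j/(j+r(h-j))$ and raises it otherwise. Let $F(j)$ be the expected number of jumps to reach $0$, and put $g_j=F(j)-F(j-1)$. This is the expected passage time from $j$ to $j-1$, so $g_j\ge1$. Conditioning on the first jump gives

$$j(g_j-1)=r(h-j)(g_{j+1}+1)\qquad(1\le j\le h),\tag{1}$$

where we set $g_{h+1}=0$.

Let $c_j=j\binom hjr^j$, so that $c_{h+1}=0$. Multiplying (1) by $\binom hjr^j$ gives $c_jg_j-c_{j+1}g_{j+1}=c_j+c_{j+1}$. We sum over $j$, using $c_1=hr$ and $\sum_jc_j=hr(1+r)^{h-1}$, to obtain

$$F(1)=g_1=2(1+r)^{h-1}-1.$$

*The hitting time.* Let $J_t$ count the non-optimal components of $H$ after $t$ steps of WalkSAT. Suppose $J_t=j\ge1$ and $v$ clauses of $G$ are violated. The next step lowers the count with probability $P_-\le aj/v$ and raises it with probability $P_+\ge b(h-j)/v$. Since $P_++P_-\le1$, the expected increment of $t+F(J_t)$ is

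$$\begin{aligned}1+P_+g_{j+1}-P_-g_j&\ge P_+(g_{j+1}+1)-P_-(g_j-1)\\&\ge\frac av\big[r(h-j)(g_{j+1}+1)-j(g_j-1)\big]=0.\end{aligned}$$

The count reaches $0$ no later than step $T$. Optional stopping therefore gives, from every state,

$$\mathbf E[T]\ge F(J_0).\tag{2}$$

As $F$ is increasing, the first inequality of the theorem follows.

*The gap.* Let $J^*=J_{T_{\rm ca}}$. By (2) and the strong Markov property, $\mathbf E[T-T_{\rm ca}]\ge\mathbf E[F(J^*)]$.

Work in clause time. Let $\sigma_i$ be the first time at which $G_i$ is optimal, so that $J^*$ is the count at time $\sigma=\max_{i\le N}\sigma_i$. Let $\sigma'\le\sigma''$ be the two largest of the times $\sigma_i$ with $i\in H$.

Condition on all the $\sigma_i$ and on the state of each $G_i$ at time $\sigma_i$. The subsequent evolutions of the components are independent chains started from optimal states. For $i\in H$, let $f_i(\tau)$ be the conditional probability that $G_i$ is non-optimal at time $\sigma_i+\tau$. Then $f_i(0)=0$ and $f_i'\ge b(1-f_i)-af_i$, so

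$$f_i(\tau)\ge\psi(\tau):=\frac b{a+b}\left(1-e^{-(a+b)\tau}\right).$$

The function $\psi$ is increasing, and $h-1$ components of $H$ satisfy $\sigma-\sigma_i\ge\sigma''-\sigma'$. Conditionally, $J^*$ therefore stochastically dominates $\mathrm{Bin}(h-1,\psi(\sigma''-\sigma'))$.

Now drop the conditioning. Some component of $H$ starts non-optimal, and almost surely no two jumps are simultaneous. So at the stopping time $\sigma'$, exactly one component of $H$ has never been optimal. It becomes optimal at rate at most $a$. Thus $\sigma''-\sigma'$ dominates an exponential variable $Z$ of rate $a$, and

$$\mathbf E[T-T_{\rm ca}]\ge\mathbf E\big[F(\mathrm{Bin}(h-1,\psi(Z)))\big].\tag{3}$$

The right side of (3) is exactly the gap of the reference system started with one non-optimal chain. In that system $\mathbf E[T]=F(1)$. Moreover, $T_{\rm ca}$ counts the repair of that chain at time $Z$ and the earlier jumps of the other chains. Hence

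$$\mathbf E[T_{\rm ca}]=1+(h-1)\int_0^\infty e^{-a\tau}\big[b(1-\psi(\tau))+a\psi(\tau)\big]\,d\tau=1+\frac{3r(h-1)}{2+r}.$$

Subtracting this from $F(1)$ proves the second inequality. Example 1 in clause time is the reference system, so it attains both bounds. □

### B.2 Theorem 3.2

Put

$$\delta=\frac1{100D},\qquad q=\left(\frac{\eta}{103D\ell}\right)^\ell\le\delta.$$

The next two lemmas hold for any process that obeys (R1) and (R2). Their exceptional events are defined by the initial state and the clocks alone. They can therefore be applied from any fixed time, conditionally on the past.

LEMMA B.1. *Suppose $X(0)$ has $M\ge1$ separated $\ell$-escapes, each of margin at least $\gamma>0$. With probability at least $1-e^{-qM/4}$, every $\tau\in[\delta,2\delta]$ satisfies*

$$\mathrm{dist}(X(\tau),O)>qM/4\quad\text{and}\quad\mathrm{cost}(X(\tau))>\mathrm{OPT}+\gamma qM/4.$$

PROOF. Consider an escape with atom set $U$ and flips $u_1,\dots,u_j$. Say that it is *taken* if the clocks of $\Gamma(U)$ ring exactly $j$ times in $[0,2\delta]$, all before time $\delta$, at $u_1,\dots,u_j$ in that order, and with marks at most $\eta$. Since $j\le\ell$ and $|\Gamma(U)|\le D\ell$, this has probability

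$$\frac{(\eta\delta)^j}{j!}\,e^{-2\delta|\Gamma(U)|}\ge\left(\frac{\eta\delta}{\ell}\right)^\ell e^{-\ell/50}\ge q.$$

Separated escapes use disjoint sets of clocks, so they are taken independently. The number $Y$ of escapes taken satisfies

$$\Pr[Y\le qM/4]\le e^{qM/4}\,\mathbf E[e^{-Y}]\le e^{qM/4-(1-1/e)qM}\le e^{-qM/4}.$$

Suppose an escape is taken. By (R1) and (R2), throughout $[\delta,2\delta]$ the state on $\Gamma(U)$ is the final state of the escape. Any state with these values on $\Gamma(U)$ can be improved by at least $\gamma$ within $U$. Every optimum therefore differs from $X(\tau)$ somewhere in $\Gamma(U)$.

The sets $\Gamma(U)$ are disjoint, so $\mathrm{dist}(X(\tau),O)\ge Y$. The improvements add, so $\mathrm{cost}(X(\tau))\ge\mathrm{OPT}+\gamma Y$. □

The second lemma is what makes the theorem independent of $n$ and $|O|$.

LEMMA B.2. *Suppose $X(0)=z$ and $\rho=\mathrm{dist}(z,O)\ge1$. With probability at least $1-4^{-\rho}$, every $\tau\in[0,2\delta]$ satisfies $\mathrm{dist}(X(\tau),O)>\delta\rho$.*

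PROOF. Fix a nearest optimum $y=z\oplus A$, so that $|A|=\rho$. The *clusters* of a set of atoms are the connected components of the subgraph it induces in the atom graph. Call a set *anchored* if each of its clusters meets $\Gamma(A)$.

*Every optimum differs from $z$ on an anchored set of size at least $\rho$.* Let $x=z\oplus S$ be optimal, and let $B$ be the union of the clusters of $S$ that meet $\Gamma(A)$. Any other cluster $K$ has $\Gamma(K)\cap A=\emptyset$. So $z$ and $y$ agree on $\Gamma(K)$, and $\Delta_K(z)=\Delta_K(y)\ge0$ because $y$ is optimal. No clause meets two clusters of $S$, and hence

$$\mathrm{cost}(z\oplus B)=\mathrm{cost}(x)-\sum_{K\not\subseteq B}\Delta_K(z)\le\mathrm{OPT}.$$

Thus $z\oplus B$ is optimal, which forces $|B|\ge\rho$.

*There are at most $(2eD)^j$ anchored sets of each size $j\ge\rho$.* Explore such a set $B$ as follows, using a fixed order on atoms. Begin with the list $\Gamma(A)$. For each listed atom in turn, record whether it lies in $B$. If it does, append its neighbors that have not yet been listed.

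Because $B$ is anchored, the exploration finds all of $B$. It examines at most $D\rho+Dj\le2Dj$ atoms. The record, padded with zeros, is a binary string of length $2Dj$ with exactly $j$ ones, and it determines $B$. There are $\binom{2Dj}{j}\le(2eD)^j$ such strings.

*No large anchored set rings almost everywhere.* For a set $B$ of size $j$, let $Q_B$ count its atoms whose clocks do not ring in $[0,2\delta]$. Each clock rings in this interval with probability at most $2\delta$. Also $\delta^{-\delta}\le1.05$, since $\delta\le0.01$. Markov's inequality gives

$$\Pr[Q_B\le\delta j]\le\delta^{-\delta j}\,\mathbf E[\delta^{Q_B}]\le\delta^{-\delta j}(2\delta+\delta)^j\le(3.15\,\delta)^j.$$

Suppose now that $X(\tau)$ is within distance $\delta\rho$ of an optimum $x$ for some $\tau\le2\delta$. Take the anchored set $B$ obtained from $x$ above. By (R1), an atom of $B$ whose clock has not rung still disagrees with $x$. Hence $Q_B\le\delta\rho\le\delta|B|$. The probability that some anchored set of size at least $\rho$ has this property is at most

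$$\sum_{j\ge\rho}(2eD\cdot3.15\,\delta)^j\le\sum_{j\ge\rho}5^{-j}\le4^{-\rho}.\qquad\square$$

PROOF OF THEOREM 3.2. Note that $L=qm/8$. Let $W$ be the set of states within distance $L$ of $O$. We first show that, from every state $z$,

$$\Pr[X\text{ visits }W\text{ during }[\delta,2\delta]]\le e^{-L}.\tag{4}$$

Let $\rho=\mathrm{dist}(z,O)$. If $\rho\ge m/2$, then $\delta\rho\ge L$ and $4^{-\rho}\le e^{-L}$, so Lemma B.2 gives (4).

If $\rho<m/2$, take $m$ separated escapes at a nearest optimum $y$. At most $\rho$ of their sets $\Gamma(U)$ contain an atom on which $y$ and $z$ differ. The other $M>m/2$ escapes are also escapes at $z$. Since $qM/4>L$, Lemma B.1 gives (4).

We next convert time into steps. An escape at an optimal state must contain a legal flip, so $\mathrm{OPT}>0$ and the total rate is always at least $\eta$. The time $S_t$ of the $t$-th step thus satisfies $\mathbf E[S_t]\le t/\eta$.

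If $W$ is visited at a time in $[\delta,S_t]$, then it is visited during $[(j+1)\delta,(j+2)\delta]$ for some $j\ge0$ with $S_t>j\delta$. The event $S_t>j\delta$ is determined by time $j\delta$. Applying (4) from that time, we get

$$\Pr[X\text{ visits }W\text{ during }[\delta,S_t]]\le e^{-L}\sum_{j\ge0}\Pr[S_t>j\delta]\le\left(1+\frac{100Dt}{\eta}\right)e^{-L}.\tag{5}$$

It remains to treat the interval $[0,\delta]$. For (b), Lemma B.2 shows that an optimum is reached in this interval with probability at most $1/4$.

For (a), generate the initial state as follows. Start from a uniform state at time $-\delta$, and flip an atom at every ring until time $0$. The state at time $0$ is uniform, and the search starts from it. The extended process obeys (R1) and (R2). Applying (4) from time $-\delta$ bounds the probability of visiting $W$ during $[0,\delta]$ by $e^{-L}$. Adding (5) completes both parts. □

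PROOF OF COROLLARY 3.3. At an optimal state, at least $V/d$ atoms can be flipped legally, and each such flip is a 1-escape. Choose these atoms greedily. After choosing $u$, discard the at most $D^2$ atoms of $\Gamma(\Gamma(\{u\}))$. This yields at least $V/(dD^2)$ separated escapes. Now apply Theorem 3.2(a) with $t=\lfloor e^{L/2}\rfloor$. □

### B.3 Theorem 3.4

LEMMA B.3. *All stationary distributions of the clause-time chain on $G_i$ give the same mass $\pi_i>0$ to $O_i$. If $\pi_i<1$, then every state of $G_i$ violates a clause, and every optimal state has a legal path to a non-optimal state.*

PROOF. Since $p>0$, the possible transitions are exactly the legal flips. Let $\mathcal C$ and $\mathcal C'$ be closed communicating classes. Choose $x\in\mathcal C$ and $x'=x\oplus S\in\mathcal C'$ at minimum Hamming distance.

No atom of $S$ can be flipped legally at either state, since the flip would stay in its class and reduce the distance. So every clause violated at either state avoids $S$. It follows that $x$ and $x'$ violate the same clauses, and so have the same cost and the same legal flips.

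Making the same legal flip in both states gives another pair at minimum distance, which again has equal costs. Thus the greedy choices, and all transition rates, agree at $x$ and $x'$. By induction along legal paths, the map $y\mapsto y\oplus S$ sends $\mathcal C$ onto $\mathcal C'$ and preserves costs and rates. The stationary distributions of the two classes therefore give the same mass to $O_i$.

Every stationary distribution is a mixture of those of the closed classes. Each closed class meets $O_i$ by Lemma A.1, so the common mass $\pi_i$ is positive.

If $\pi_i<1$, then each closed class contains a non-optimal state, and every state can reach a closed class. A state with no violated clause would form a closed class inside $O_i$, so there is no such state. □

PROOF OF THEOREM 3.4. The bound on $T_{\rm ca}$ is Lemma A.2, since $n\le sN$ and $d,k\le s$.

Work in clause time. For fixed $s$ and $p$, there are only finitely many possibilities for the rate matrix and optimal set of a component, whatever its weights are. In particular, $\pi_i$ takes finitely many values. From any state, a finite continuous-time chain converges exponentially fast to a stationary distribution. By Lemma B.3, there are constants $C_0,c_0>0$, depending only on $s$ and $p$, such that from every state

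$$\left|\frac{\Pr[G_i\text{ is optimal at time }\tau]}{\pi_i}-1\right|\le C_0e^{-c_0\tau}.\tag{6}$$

Put $\Pi=\prod_i\pi_i$, and let $\sigma$ be the first time at which all components are optimal together.

*Upper bound.* Choose $\tau_0=O(\log N)$ so that the right side of (6) is at most $1/(2N)$. By independence, from every state,

$$\Pr[X(\tau_0)\in O]\ge\Pi\left(1-\frac1{2N}\right)^N\ge\frac\Pi2.$$

Hence $\mathbf E[\sigma]\le2\tau_0/\Pi$. The total rate is at most $sN$, so $\mathbf E[T]\le2sN\tau_0/\Pi$.

*Lower bound.* Let $H=\{i:\pi_i<1\}$ and $h=|H|$, so that $1/\Pi=e^{\Theta(h)}$. If $h$ is below any fixed constant, the bound follows from $T\ge1$ by choosing $c$ small. We may therefore assume that $h$ is large.

Choose $\tau_1=O(\log h)$ so that the right side of (6) is at most $1/(2h)$ for $\tau\ge\tau_1$. Shortest paths in Lemma B.3 have length less than $2^s$, so $m_{2^s}(G)\ge h$. We use Lemma B.2 on the first short interval and (4) on the $O(\log h)$ further intervals that cover $[0,\tau_1]$. For large $h$ this gives

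$$\Pr[\sigma\le\tau_1]\le\tfrac14+O(\log h)\,e^{-\Omega(h)}\le\tfrac12.$$

Let $O_H\supseteq O$ be the set of states in which all components of $H$ are optimal. For $\tau\ge\tau_1$, independence and (6) give $\Pr[X(\tau)\in O_H]\le\Pi(1+1/(2h))^h\le2\Pi$. The rate of leaving $O_H$ is at most $sh$.

If $O_H$ is visited during $[\tau_1,\tau_1+w]$, then the process either ends the interval in $O_H$ or leaves $O_H$ during it. Bounding the second event by the expected number of exits, we find that a visit has probability at most $2\Pi(1+shw)$. For $w=1/(16sh\Pi)$ and large $h$, this is at most $1/4$. Hence $\Pr[\sigma>w]\ge1/4$.

By Lemma B.3, the total rate is always at least $h$. Therefore

$$\mathbf E[T]\ge h\,\mathbf E[\sigma]\ge\frac{hw}4=\frac1{64s\Pi}.$$

The criterion for polynomial time follows from $1/\Pi=e^{\Theta(h)}$. □

### B.4 Theorem 3.5

PROOF OF THEOREM 3.5. (a) If some block is not in its best internal state, moving it there lowers the total cost, because the internal gain exceeds any loss on cut clauses. So the combination of the best internal states is the unique optimum. Block-aware WalkSAT finds it in $O(n\log n)$ expected steps by Lemma A.2. This optimum violates at least one internal clause in each of at least $n/s$ blocks, so Corollary 3.3 gives the lower bound.

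(b) Take $q$ as in Appendix B.2, with $\eta=p/(dk)$, and put $\varepsilon=\gamma q\kappa/4$. Let $W$ be the set of states of cost at most $\mathrm{OPT}+\varepsilon n$. By Lemma B.1, inequality (4) holds from every state for this $W$, with $L=q\kappa n/4$. The rest of the proof of Theorem 3.2(a) uses only (4) and $\mathrm{OPT}>0$. So WalkSAT reaches $W$ within $t$ steps with probability at most $(2+100Dt/\eta)e^{-q\kappa n/4}$, which proves the lower bound.

For the upper bound we use a theorem of Lipton and Tarjan [9]. For every $s'\ge1$, an $n$-vertex planar graph has a set of $O(n/\sqrt{s'})$ vertices whose removal leaves components with at most $s'$ vertices each.

Take these components, together with the removed atoms as singletons, as the blocks. Every cut clause contains a removed atom. The cut clauses thus have total absolute weight $O(dn/\sqrt{s'})$, which is at most $\varepsilon n$ for a large enough constant $s'$.

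By Lemma A.2, all blocks have attained their minimum internal costs after $O(n\log n)$ expected steps. These minima sum to at most $\mathrm{OPT}$. The output then has cost at most $\mathrm{OPT}+\varepsilon n$. □

## C. MATERIAL FOR THE COMPARISON

The last three columns of Table 1 are $2^{r/(2+r)}$, $1+r$, and $1/\pi_i$. In the first row both transition rates equal 1, so $\pi_i=1/2$.

In the second row, group the states by their number of true atoms. The rates are $1$ for $2\to1$, $7/4$ for $1\to2$, $1/4$ for $1\to0$, and $2$ for $0\to1$. So $r=4/7$, and the stationary probabilities of $2,1,0$ are $14/23$, $8/23$, $1/23$. We follow Algorithm 1 of [11] as written, in which any atom of the selected clause may be flipped. The figures quoted for this example in [11] correspond to $r=1$, which is the value obtained if only true literals of a violated negative clause may be flipped.

In the third row, the state $01$ is transient. The other rates are $1$ for $00\to10$, $3/4$ for $10\to00$, $1/4$ for $10\to11$, and $1$ for $11\to10$. The stationary probabilities of $00,10,11$ are $3/8$, $1/2$, $1/8$, so $\pi_i=7/8$.

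## D. EXTENDED RELATED WORK

The reference system of Appendix B.1 is the classical biased Ehrenfest urn. Similar birth–death chains govern the Metropolis algorithm on OneMax, which Jansen and Wegener [6] analyzed. Negative drift theorems [3, 12] give general exponential lower bounds for searches that are pushed away from their target. They require a suitable potential function, typically the distance to one optimum. Theorem 3.2 needs no such potential and allows any number of optima.

The construction from marked Poisson clocks goes back to Harris [5], and counting connected sets by exploration is standard in percolation theory. Splitting the difference of two assignments into clusters with additive costs is the basis of partition crossover [15]. Lemma B.2 combines these tools with the observation that only clusters adjacent to the difference from one nearest optimum can lower the cost.

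Approximating an optimum by cutting a planar graph into small pieces is due to Lipton and Tarjan [9]. The method was developed for MAP inference by Jung and Shah [7] and by Blondel et al. [1]. The upper bound in Theorem 3.5(b) follows this approach. What that theorem adds is the exponential lower bound for the same WalkSAT trajectory when the blocks are ignored.
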